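\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{assumptions*}{Assumptions}
\newcommand{\one}{\mathbf{1}}

\title{From Ignorance to Bayes' Rule:\\
A Short Axiomatic Derivation of the Possibilistic Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Houssineau and Ch\'erief-Abdellatif that a coherent update of a possibility function by a loss is a sup-normalised Gibbs update. The proof identifies the rule under total ignorance, where the only unknown is an additive function of one real variable. A general prior then needs one further step: its odds can be produced from ignorance by a loss, and sequential coherence adds that loss to the observed one. The argument covers every parameter set with at least three points, allows priors with zeros, and uses weaker axioms than the original statement.
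\end{abstract}

\section{Introduction}

An axiomatic derivation of an update rule should show why the rule has the form it does. For Bayes-type rules there are two things to explain: why the loss is exponentiated, and why the result multiplies the prior.

In possibility theory, \citet[Theorem~1]{hc2026} show that coherence axioms force the update of a prior $\pi$ by a loss $\ell$ to be
\begin{equation}
\label{eq:gibbs}
\psi[\ell,\pi](\theta)=
\frac{\exp(-w\ell(\theta))\,\pi(\theta)}
{\sup_{\vartheta\in\Theta}\exp(-w\ell(\vartheta))\,\pi(\vartheta)}
\end{equation}
for a single learning rate $w>0$. Their proof treats the two questions together. Over five lemmas, it builds a map of two variables, the loss difference and the prior odds, derives a composition law and a multiplicative law for this map, factorises it, and solves for the remaining factor.

Our observation is that only the first question needs a functional equation. Once the rule is known under ignorance, any prior odds are also the posterior odds of some earlier loss, and the product with the prior follows by adding losses.

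\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A two-step proof.} We derive \eqref{eq:gibbs} by solving one equation at the vacuous prior and then making one substitution. The two-variable map, its two laws and its factorisation are not needed.
\item \textbf{Weaker hypotheses.} We omit shift invariance and weaken monotonicity. The second change matters because the original strict monotonicity axiom, read literally, is satisfied by no rule. We make no use of that inconsistency: the axioms below are satisfied by \eqref{eq:gibbs} for every $w>0$.
\end{itemize}

\section{Related work}

The coherence axioms and the probabilistic version of the theorem originate with \citet{bissiri2016}. Closest to this paper is the possibilistic version of \citet{hc2026}, from whose proof we retain the passage to pairwise odds, the use of a third point, and Cauchy's equation. \citet{montcho2026} obtain the corresponding theorem for the deletion of a loss. They state monotonicity directly in terms of pairwise odds, and describe their proof as parallel to the odds-based proof for learning.

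The other tools are also familiar. Reading a negative log-prior as a loss is standard, and appears in both \citet{bissiri2016} and \citet{hc2026} in their discussions of the learning rate. Reducing Pexider's equation to Cauchy's, and solving a composition law along the orbit of one base point, are classical techniques \citep{aczel1966}. In a related spirit, \citet{cripps2018} shows that probabilistic rules which are insensitive to how information is divided are reparametrisations of Bayes' rule. Our contribution is to use these ideas to take the prior out of the functional equation that determines the rule.

\section{Possibility Theory}

A possibility function \citep{zadeh1978} on a set $\Theta$ is a map $\pi:\Theta\to[0,1]$ with supremum $1$. Its support is $\{\pi>0\}$, and its restriction to a set $A$ meeting the support is $\pi_A\doteq\one_A\pi/\sup_A\pi$. The constant function $\one$ represents total ignorance. We write $\one_a$ and $\one_{ab}$ for the indicators of $\{a\}$ and $\{a,b\}$.

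\paragraph{Log-odds.} For distinct $a,b$ in the support of $\pi$, let
\[
d_{ab}(\pi)\doteq\log\pi(b)-\log\pi(a).
\]
This number determines $\pi_{\{a,b\}}$, and $d_{ab}+d_{bc}=d_{ac}$ on any three points of the support.

\section{Axiomatic approach}

An update rule assigns a possibility function $\psi[\ell,\pi]$ to a loss $\ell:\Theta\to\mathbb{R}$ and a prior possibility function $\pi$. We keep the numbering of \citet{hc2026} for ease of comparison.

\begin{assumptions*}[Coherence]\leavevmode
\begin{description}
\item[A2.1] $\psi\big[\ell',\psi[\ell,\pi]\big]=\psi[\ell+\ell',\pi]$.
\item[A2.2] If $\sup_A\pi>0$, then $\psi[\ell,\pi]\big/\sup_A\psi[\ell,\pi]=\psi[\ell,\pi_A]$ on $A$.
\item[A2.3$'$] If $\sup_A\pi>0$, with $\ell>\ell'$ on $A$ and $\ell=\ell'$ elsewhere, then $\sup_A\psi[\ell,\pi]\le\sup_A\psi[\ell',\pi]$. Moreover, $\psi[\ell,\one]\ne\one$ for at least one loss $\ell$.
\item[A2.4] $\psi[\ell,\pi]=\pi$ for every constant $\ell$.
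\end{description}
\end{assumptions*}

The original axiom A2.3 has a strict inequality in place of $\le$. It gives the second part of A2.3$'$ on taking $\pi=\one$, $A=\{a\}$, $\ell=\one_a$ and $\ell'=0$. The theorem below therefore contains the original one.

On an infinite $\Theta$, the denominator in \eqref{eq:gibbs} can be infinite, so we also admit rules that are undefined at some pairs $(\ell,\pi)$. We require only that $\psi[\ell,\pi]$ exist when $\ell$ is bounded on the support of $\pi$, and that the left side of A2.1 exist when $\psi[\ell,\pi]$ and the right side do. The axioms apply wherever the updates in them exist.

\begin{theorem}
\label{thm:main}
Let $\Theta$ have at least three elements, and let $\psi$ satisfy A2.1, A2.2, A2.3$'$ and A2.4. Then there is $w>0$ such that, whenever $\psi[\ell,\pi]$ is defined, the denominator in \eqref{eq:gibbs} is positive and finite and \eqref{eq:gibbs} holds.
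\end{theorem}

\paragraph{Immediate consequences.} Updating preserves the support. Indeed, if $\pi(\theta)>0$, then $\psi[\ell,\pi](\theta)$ is the denominator in A2.2 for $A=\{\theta\}$, so it is positive. The converse follows by applying this to $\psi[-\ell,\psi[\ell,\pi]]=\pi$. Next, A2.2 with $A=\{a,b\}$ shows that equal prior odds give equal posterior odds:
\begin{equation}
\label{eq:odds}
d_{ab}(\pi)=d_{ab}(\pi')
\quad\Longrightarrow\quad
d_{ab}(\psi[\ell,\pi])=d_{ab}(\psi[\ell,\pi']).
\end{equation}
We also use the fact that equal losses do not break a tie.

\begin{lemma}
\label{lem:tie}
If $a\ne b$ and $\ell(a)=\ell(b)$, then $\psi[\ell,\one_{ab}]=\one_{ab}$.
\end{lemma}

\citet[Appendices~D and~E]{hc2026} treat the update of a prior restricted to $\{a,b\}$ as a problem on that two-point set. Under their convention, Lemma~\ref{lem:tie} is just A2.4, since $\ell$ is constant there. The theorem does not depend on this convention: Appendix~\ref{app:tie} proves the lemma from the displayed axioms on the fixed set $\Theta$.

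\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: updating from ignorance.} For $a\ne b$, let $f_{ab}(s)\doteq d_{ab}(\psi[s\one_a,\one_{ab}])$, so that $f_{ab}(0)=0$. Given a loss $\ell$, put $s=\ell(a)-\ell(b)$. By Lemma~\ref{lem:tie}, the loss $\ell-s\one_a$ leaves $\one_{ab}$ unchanged, so A2.1 gives $\psi[\ell,\one_{ab}]=\psi[s\one_a,\one_{ab}]$. Hence, by \eqref{eq:odds},
\begin{equation}
\label{eq:flat}
d_{ab}(\psi[\ell,\pi])=f_{ab}\big(\ell(a)-\ell(b)\big)
\qquad\text{whenever }\pi(a)=\pi(b)>0.
\end{equation}
For distinct $a,b,c$, evaluating $d_{ab}+d_{bc}=d_{ac}$ at $\psi[s\one_a-t\one_c,\one]$ gives
\begin{equation}
\label{eq:pexider}
f_{ab}(s)+f_{bc}(t)=f_{ac}(s+t),\qquad s,t\in\mathbb{R}.
\end{equation}
The cases $t=0$ and $s=0$ give $f_{ab}=f_{ac}=f_{bc}$. Either index can thus be replaced by any third point, so all the $f_{ab}$ are one function $f$, which is additive by \eqref{eq:pexider}.

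For $s>0$, A2.3$'$ gives $\psi[-s\one_a,\one](a)\ge\psi[0,\one](a)=1$, so $f(-s)\le0$ and $f$ is non-decreasing. With $w\doteq f(1)\ge0$, we have $f(s)=ws$ for rational $s$ by additivity, and then for all $s$ by monotonicity. If $w$ were $0$, then \eqref{eq:flat} would give $\psi[\ell,\one]=\one$ for every $\ell$, contrary to A2.3$'$. Thus $w>0$.

\emph{Step 2: the prior as an earlier loss.} Let $a\ne b$ lie in the support of $\pi$, and put $r\doteq d_{ab}(\pi)/w$. By Step~1, $\psi[r\one_a,\one_{ab}]$ has the same log-odds $d_{ab}$ as $\pi$. Using \eqref{eq:odds}, A2.1 and \eqref{eq:flat} in turn,
\begin{align*}
d_{ab}(\psi[\ell,\pi])
&=d_{ab}\big(\psi\big[\ell,\psi[r\one_a,\one_{ab}]\big]\big)\\
&=d_{ab}(\psi[\ell+r\one_a,\one_{ab}])
=w\big(\ell(a)-\ell(b)\big)+d_{ab}(\pi).
\end{align*}
So $\psi[\ell,\pi]$ is a positive multiple of $e^{-w\ell}\pi$ on the support of $\pi$, and both vanish elsewhere. Its supremum is $1$, which gives \eqref{eq:gibbs}.
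\end{proof}

\section{Discussion}

The two steps answer the two questions of the introduction separately. The loss is exponentiated because loss differences and log-odds both add along three points. The result multiplies the prior because the prior can be replaced by an earlier loss.

\paragraph{Comparison with the earlier proof.} Lemmas~3--5 of \citet{hc2026} study a map $\Phi(\Delta,t)$ of the loss difference and the prior odds. They establish
\[
\Phi(\Delta_2,\Phi(\Delta_1,t))=\Phi(\Delta_1+\Delta_2,t),
\qquad
\Phi(\Delta_1+\Delta_2,t_1t_2)=\Phi(\Delta_1,t_1)\Phi(\Delta_2,t_2),
\]
then separate the variables and solve Cauchy's equation. Here that analysis is replaced by \eqref{eq:pexider}, in which no prior appears, and by the substitution in Step~2. The earlier proof also uses the same $\Phi$ for every pair of points without argument, whereas \eqref{eq:pexider} shows that the pair is irrelevant. Under the conventions of that paper, Section~4 is the entire proof. Appendix~\ref{app:tie} serves only to justify a step that the earlier proof takes as given.

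\appendix

\section{Axiom audit}

These comments explain the choice of hypotheses. They are not used in the proofs.

\begin{itemize}
\item (\emph{Strict monotonicity}) With $A=\Theta$, the original A2.3 demands $1<1$. Allowing only proper subsets does not help: with $\pi=\one$, $A=\{a\}$, $\ell=0$ and $\ell'=-\one_a$, it combines with A2.4 to demand a possibility greater than $1$. Some weakening is therefore needed for the theorem to have content.

\item (\emph{Converse}) For $w>0$, define $\psi$ by \eqref{eq:gibbs} whenever the denominator is finite. Then A2.1, A2.2 and A2.4 hold because normalising constants cancel. For A2.3$'$, write
\[
\sup_A\psi[\ell,\pi]=\frac{S}{\max(S,C)},
\]
where $S>0$ and $C\ge0$ are the suprema of $e^{-w\ell}\pi$ on $A$ and off $A$, with $\sup\emptyset=0$. Raising the loss on $A$ leaves $C$ fixed and cannot increase $S$. Also $\psi[\one_a,\one](a)=e^{-w}<1$. Our axioms thus hold for every rule in the conclusion.

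\item (\emph{Shift invariance}) The omitted axiom A2.5 states that $\psi[\ell+\kappa,\pi]=\psi[\ell,\pi]$ for constant $\kappa$. It follows from A2.1 with $\ell'=\kappa$, together with A2.4.

\item (\emph{Locality}) On a fixed $\Theta$, the formula in A2.2 does not by itself make losses outside $A$ irrelevant. If $\sigma$ exchanges two points, the rule $\psi[\ell,\pi]\propto e^{-\ell\circ\sigma}\pi$ on a three-point set satisfies A2.1, A2.2 and A2.4 but violates Lemma~\ref{lem:tie}. This is why the proof below uses monotonicity.
\end{itemize}

\section{Proof of Lemma~\ref{lem:tie} on a fixed parameter set}
\label{app:tie}

We use only the hypotheses of Theorem~\ref{thm:main}, preservation of supports, and \eqref{eq:odds}. The idea is to bound the effect of losses outside $\{a,b\}$ by the effect of an arbitrarily small loss at $a$ or at $b$.

\begin{proof}
\emph{A small loss at $a$ has a small effect.} Fix $s>0$ and a third point $c$. By \eqref{eq:odds}, for distinct $i,j\in\{a,b,c\}$, the increment $d_{ij}(\psi[s\one_a,\pi])-d_{ij}(\pi)$ is a function $k_{ij}$ of $d_{ij}(\pi)$ alone. Since $d_{ab}(\pi)$ and $d_{bc}(\pi)$ can be chosen freely,
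\begin{equation}
\label{eq:k}
k_{ab}(x)+k_{bc}(y)=k_{ac}(x+y),\qquad x,y\in\mathbb{R}.
\end{equation}
For $\pi$ with support $\{a,b\}$, use A2.3$'$ to compare $s\one_a$ with the constant losses $0$ and $s$, taking $A=\{a\}$ and $A=\Theta\setminus\{a\}$ respectively. This gives $\psi[s\one_a,\pi](a)\le\pi(a)$ and $\psi[s\one_a,\pi](b)\ge\pi(b)$, so $k_{ab}\ge0$.

Taking the infimum over $x$ in \eqref{eq:k} now gives $\inf k_{ab}+k_{bc}(y)=\inf k_{ac}$, with finite terms. So $k_{bc}$ is constant. Then $k_{ac}$ is constant, by \eqref{eq:k} with $x=0$, and hence so is $k_{ab}$. Every update by $s\one_a$ therefore adds the same amount to $d_{ab}$. Applying this $n$ times with $s=1/n$, we obtain from A2.1 that
\[
d_{ab}(\psi[\one_a/n,\one_{ab}])=\frac1n\,d_{ab}(\psi[\one_a,\one_{ab}])\longrightarrow0.
\]
The larger of the posterior values at $a$ and $b$ is $1$, so $\psi[\one_a/n,\one_{ab}](a)\to1$.

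\emph{Losses elsewhere have no effect.} Let $u\ge0$ vanish at $a$ and $b$. By A2.3$'$ with $A=\{a\}\cup\{u>0\}$, which meets the support only at $a$,
\[
\psi[-u,\one_{ab}](a)\ge\psi[\one_a/n,\one_{ab}](a)\longrightarrow1.
\]
The same holds with $a$ and $b$ exchanged, so $\psi[-u,\one_{ab}]=\one_{ab}$. By A2.1 and A2.4, the losses that leave $\one_{ab}$ unchanged form an additive group containing the constants. If $\ell(a)=\ell(b)$, the positive and negative parts of $\ell-\ell(a)$ are both functions $u$ of the above kind, so $\ell$ belongs to this group.
\end{proof}

\end{document}
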